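# Efficient Experimental Evaluation of Budget-Constrained Treatment Rules without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

When only a fixed share of a population can be treated, an individualized treatment rule selects the units whose score exceeds a threshold. An experimenter who evaluates the rule must estimate this threshold. Imai and Li gave a bias bound and a variance formula for the resulting estimator of the population average prescriptive effect. Later work justifies normal confidence intervals when the treatment effect varies continuously across the threshold. We remove this requirement and show that doing so costs no first-order efficiency. We propose a confidence interval that reflects the empirical effect curve through each plausible threshold and has no tuning parameter. It is uniformly asymptotically valid under a second-moment condition. For bounded outcomes, its undercoverage is at most a constant times $\log n/\sqrt n$ at every sample size $n$. We also determine the exact local asymptotic minimax length of confidence intervals at every nondegenerate population, including those at which the effect curve has no one-sided derivatives. With covariate adjustment, the proposed interval attains this bound at all of these populations at once.

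**Key Words:** budget constraint, causal inference, nonregular inference, Qini curve, semiparametric efficiency

## 1 Introduction

Hospitals, firms, and governments often rank individuals by a score and treat as many as their budget allows. A randomized experiment can measure the benefit of such an individualized treatment rule (ITR) before it is deployed. For this purpose, Imai and Li (2019, 2023) study the Population Average Prescriptive Effect (PAPE), which is the gain over spending the same budget at random. Their central result (Theorem 2 of the 2019 manuscript, Theorem 1 of the published article) gives a bias bound and a variance formula for an estimator that treats the top-ranked units of the sample. A main aim of their approach is to avoid assumptions on the score and the outcomes.

Existing distribution theory for this type of estimator does need such assumptions. Sverdrup et al. (2024), building on Yadlowsky et al. (2025), prove asymptotic normality when outcomes are bounded and the gain is continuously differentiable in the threshold (see also Luedtke and van der Laan, 2016). The closest result is that of Li and Imai (2026). They obtain a Gaussian limit, simultaneously over budgets, from finite second moments and a treatment effect that is continuous in the score. These results concern a fixed smooth population. Yet a score produced by a tree can place very different individuals next to each other. If the effect changes abruptly within a distance of order $n^{-1/2}$ from the threshold, the estimator is not approximately normal and its bias can be as large as its standard error.

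General methods for nonsmooth problems do not close this gap. Without differentiability, regular estimators do not exist (Hirano and Porter, 2012) and the bootstrap fails (Fang and Santos, 2019). Maximizing over a confidence set for the threshold spends part of the error probability (Berger and Boos, 1994). Minimum distance tests have been calibrated using the curvature or the local quadratic form of a known null surface (Andrews and Mikusheva, 2016; Bei and Navjeevan, 2026), whereas our curve is unknown and merely continuous. Attainable local minimax bounds are available for point estimation of certain directionally differentiable parameters (e.g., Song, 2014), and Takatsu and Kuchibhotla (2024) give lower bounds without differentiability. Efficient nonasymptotic intervals for means (Romano and Wolf, 2000; Martinez-Taboada and Ramdas, 2026) involve no estimated threshold.

We first introduce the *reflected confidence interval* (Section 2.3). It uses the ordinary normal critical value and does not estimate the treatment effect at the threshold. We prove that it is uniformly valid without any smoothness (Theorem 1), and we bound its undercoverage in finite samples (Theorem 2).

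We then turn to its length (Sections 2.4 and 2.5). At a smooth population, the interval agrees to first order with the Wald interval of an oracle who knows the correct variance (Theorem 3). At an arbitrary population, we show that the shortest attainable length is the Wald length for the least favorable chord of the effect curve near the threshold, and that the covariate-adjusted reflected interval attains it (Theorem 4). To our knowledge, neither this bound nor an interval attaining it was known.

Section 3 gives an example in which normal intervals fail even when they use the true limiting variance. Section 4 discusses the limits of our results.

## 2 The Proposed Methodology

This section defines the estimand, constructs the interval, and states its coverage and optimality properties.

### 2.1 The Setup and Assumptions

Each of $n$ units has covariates $\mathbf X_i$, potential outcomes $Y_i(1),Y_i(0)$, and treatment effect $\tau_i=Y_i(1)-Y_i(0)$. A score function $s$ and a budget $p\in(0,1)$ are given. We work in the repeated sampling framework of Imai and Li.

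**Assumption 1 (Random Sampling without Interference)** *The triples $(Y_i(1),Y_i(0),\mathbf X_i)$ are independent draws from a population $P$ whose potential outcomes have finite second moments. The observed outcome is $Y_i=Y_i(T_i)$.*

**Assumption 2 (Complete Randomization)** *Independently of these triples, $(T_1,\dots,T_n)$ is uniform over the binary vectors with $n_1$ ones and $n_0=n-n_1$ zeros. Both $n_1/n$ and $n_0/n$ are at least a constant $\pi_{\min}>0$.*

**Assumption 3 (No Ties)** *The distribution function $F$ of $s(\mathbf X_i)$ is continuous.*

If the score is discrete, one can add a small independent perturbation and regard it as a covariate. Our coverage results then apply as stated.

The percentile $U_i=1-F(s(\mathbf X_i))$ is uniformly distributed, and the ITR treats the units with $f_i=\mathbf 1\{U_i\le p\}=1$. Define the cumulative effect curve and the PAPE by
$$
A(u)=\mathbb E(\mathbf 1\{U_i\le u\}\tau_i),\qquad \theta=A(p)-pA(1).
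$$
The curve $A$ is always continuous. Its derivative, where it exists, is the average effect at a given percentile. We assume nothing about this derivative.

Let $\psi_i=nT_iY_i/n_1-n(1-T_i)Y_i/n_0$, and let $\psi_{[i]}$ be its value for the unit with the $i$th highest score. Define
$$
\widehat H(j/n)=\frac1n\sum_{i=1}^j\psi_{[i]}-\frac pn\sum_{i=1}^n\psi_i,\qquad j=0,\dots,n.
$$
We interpolate $\widehat H$ linearly and extend it by constants outside $[0,1]$. The estimator of Imai and Li is $\hat\theta=\widehat H(\lfloor np\rfloor/n)$.

Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, $\alpha\in(0,1/2)$, and
$$
z=\Phi^{-1}(1-\alpha/2),\qquad v=\sqrt{p(1-p)},\qquad h=v/\sqrt n .
$$

### 2.2 The Role of the Estimated Threshold

Let $\kappa_t=\mathbb E(\tau_i\mid f_i=t)$, and define
$$
\beta=\frac{\mathbb E\{(f_i-p)^2\tau_i\}}{v^2}=(1-p)\kappa_1+p\kappa_0,\qquad
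\sigma^2=\sum_{t=0}^1\frac n{n_t}\mathbb V\{(f_i-p)Y_i(t)\}-v^2\beta^2 .
$$
For any number $\lambda$, expanding the variance gives
$$
V(\lambda):=\frac1n\sum_{i=1}^n\mathbb V\{(f_i-p)(\psi_i-\lambda)\mid T_i\}=\sigma^2+v^2(\lambda-\beta)^2. \tag{1}
$$

In the smooth theory cited above, the limiting variance of $\sqrt n(\hat\theta-\theta)$ is $V(A'(p))$. The formula of Imai and Li (2019, Theorem 2), multiplied by $n$, is instead asymptotically equal to
$$
V(0)+v^2\{(2p-1)\kappa_1^2-2p\kappa_1\kappa_0\}=V(\kappa_1). \tag{2}
$$
Thus it uses the average effect above the threshold in place of the effect at the threshold.

The quantities $\beta$ and $\sigma$ can be estimated without smoothness. Let $\hat f_i$ indicate the $\lfloor np\rfloor$ highest scores, and put
$$
\hat\beta=\frac1{nv^2}\sum_{i=1}^n(\hat f_i-p)^2\psi_i,\qquad
\hat e_i=(\hat f_i-p)(\psi_i-\hat\beta),\qquad
\hat\sigma^2=\frac1n\sum_{i=1}^n(\hat e_i-\bar e_{T_i})^2,
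$$
where $\bar e_t$ is the mean of $\hat e_i$ in arm $t$. The difficulty lies in the slope $A'(p)$, which need not exist.

### 2.3 The Reflected Confidence Interval

Rescale the empirical curve around the budget and remove the trend $\hat\beta$:
$$
\widehat K(a)=\widehat H(p+ah)-\hat\beta ah .
$$
We propose the interval
$$
\widehat C=\bigcup_{ab\ge0,\ |a+b|\le z}\left[\,2\widehat K(a)-\widehat K(a-b)\ \pm\ \hat\sigma\sqrt{\frac{z^2-(a+b)^2}{n}}\,\right]. \tag{3}
$$
The index set is compact and connected, so $\widehat C$ is a compact interval $[\hat\theta_-,\hat\theta_+]$. It involves $\widehat K$ only on $[-z,z]$, where the curve has $O(\sqrt n)$ knots.

Here $a$ is a candidate position of the true threshold. The terms with $b=0$ form the usual minimum distance interval with one degree of freedom. These terms alone are not enough when the curve bends sharply. For example, a standard bivariate normal vector lies within distance $1.96$ of a line through the origin with probability $0.95$, but within that distance of a half-line from the origin with probability $0.90$. The terms with $b\ne0$ add the reflection of the curve through the candidate point. A straight line is its own reflection, so these terms add nothing when the curve is linear.

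**Theorem 1 (Uniform Validity without Smoothness)** *Let the population and the score depend on $n$ in any way, subject to Assumptions 1–3. Suppose that $\sigma>0$ and that, for $t=0,1$,*
$$
\sigma^{-2}\,\mathbb E\big[Y_i(t)^2\,\mathbf 1\{|Y_i(t)|>n^{1/5}\sigma\}\big]\longrightarrow0. \tag{4}
$$
*Then $\liminf_{n\to\infty}\Pr(\theta\in\widehat C)\ge1-\alpha$.*

Appendix A.1 contains the proof. Condition (4) holds along every sequence for which $Y_i(t)^2$ is uniformly integrable and $\sigma$ is bounded away from zero. Coverage is therefore uniform over any such class. The conditional effect may jump, oscillate, or diverge at the threshold, and $\hat\theta$ need not be $\sqrt n$-consistent.

The geometric step of the proof uses an elementary planar case of the Gaussian waist inequality of Gromov (2003), which we prove directly. A statistical precursor is the problem of the largest normal mean, where the usual symmetric interval keeps its coverage for two populations (see Tong, 1973, for that problem).

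For bounded outcomes, the guarantee is nonasymptotic and matches the Berry–Esseen rate for a sample mean up to a logarithm.

**Theorem 2 (Finite-Sample Coverage)** *Under Assumptions 1–3, suppose that $|Y_i(t)|\le1$ and $\sum_t\mathbb E\,\mathbb V(Y_i(t)\mid f_i)\ge\omega_0>0$. There is a constant $C$, depending only on $(p,\alpha,\pi_{\min},\omega_0)$, such that for every $n\ge2$,*
$$
\Pr(\theta\in\widehat C)\ \ge\ 1-\alpha-\frac{C\log n}{\sqrt n}.
$$

Appendix A.2 contains the proof. The standardized local shape of the curve is estimated only to within $n^{-1/4}$. The faster rate arises because each endpoint is a maximum or a minimum, so it can be bounded by a single term in which this error is nearly centered.

### 2.4 The Length of the Interval

From now on, $P$ is fixed, $n_t/n\to\pi_t$, and variances are evaluated at these limiting proportions. We call $P$ *nondegenerate* if
$$
\omega:=\sum_{t=0}^1\mathbb E\,\mathbb V(Y_i(t)\mid\mathbf X_i)>0,
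$$
that is, if at least one potential outcome is not a function of the covariates.

We replace the derivative of $A$ by a set of slopes. Let $\Lambda\subset[-\infty,\infty]$ consist of all limits of
$$
\frac{A(u_j')-A(u_j)}{u_j'-u_j},\qquad\text{where } u_j<u_j',\quad u_j,u_j'\to p,\quad \sup_j\frac{|u_j-p|}{u_j'-u_j}<\infty. \tag{5}
$$
These chords are not much shorter than their distance from $p$. Similar difference quotients define the subdifferential of Michel and Penot (1984). Put
$$
D=\sup_{\lambda\in\Lambda}|\lambda-\beta| .
$$
If $A'(p)$ exists, then $\Lambda=\{A'(p)\}$. If the conditional effect jumps between two values, $\Lambda$ is the interval between them. If the conditional effect is bounded near $p$, then $D<\infty$, however much it oscillates.

We also allow covariate adjustment. Replacing $Y_i$ by $Y_i-g(\mathbf X_i)$ leaves $\theta$, $A$, $\beta$, and $D$ unchanged. We write $\sigma_g$ for the resulting value of $\sigma$.

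**Theorem 3 (Length of the Reflected Interval)** *Under Assumptions 1–3, let $P$ be nondegenerate with $D<\infty$. Compute $\hat\theta$ and $\widehat C$ from $Y_i-g_n(\mathbf X_i)$, where $g_n$ is nonrandom and $g_n\to g$ in $L^2(P)$. Then*
$$
\sqrt n\,|\widehat C|\le2z\sqrt{\sigma_g^2+v^2D^2}+o_P(1).
$$
*If $\lambda=A'(p)$ exists, then the coverage tends to $1-\alpha$ and*
$$
\hat\theta_\pm=\hat\theta\pm z\sqrt{\{\sigma_g^2+v^2(\lambda-\beta)^2\}/n}+o_P(n^{-1/2}).
$$

Appendix A.3 contains the proof. The choice $g_n=0$ gives the result for the original estimator.

### 2.5 The Efficiency Bound

Let $\mu_t(\mathbf x)=\mathbb E(Y_i(t)\mid\mathbf X_i=\mathbf x)$, $\tau(\mathbf x)=\mu_1(\mathbf x)-\mu_0(\mathbf x)$, and $g_*=\pi_0\mu_1+\pi_1\mu_0$. Adjusting by $g_*$ is the same as augmented inverse probability weighting (Robins, Rotnitzky and Zhao, 1994). It turns equation (1) into
$$
\begin{aligned}
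V_*(\lambda)&=\sigma_{g_*}^2+v^2(\lambda-\beta)^2\\
&=\mathbb V\{(f_i-p)(\tau(\mathbf X_i)-\lambda)\}+\sum_{t=0}^1\frac{\mathbb E\{(f_i-p)^2\,\mathbb V(Y_i(t)\mid\mathbf X_i)\}}{\pi_t}.
\end{aligned} \tag{6}
$$

The *adjusted reflected interval* is computed in three steps.

1. Set aside $m_n$ randomly chosen units from each arm, where $m_n\to\infty$ and $m_n/n\to0$.
2. Use them to estimate $\mu_0$ and $\mu_1$ by a method whose $L^2(P)$ error tends to zero in probability. Let $\hat g$ be $(n_0\hat\mu_1+n_1\hat\mu_0)/n$, truncated at $\pm\log n$.
3. Apply equation (3) to the remaining units with outcomes $Y_i-\hat g(\mathbf X_i)$.

For Euclidean covariates, step 2 places no restriction on $P$, because nearest neighbor regression is consistent in this sense whenever the outcome has a finite second moment (Stone, 1977).

We compare this interval with all others in the local minimax sense. Let $\mathcal N_n(\rho)$ be the set of populations $Q$ such that, for $t=0,1$, the law of $(\mathbf X_i,Y_i(t))$ under $Q$ has a density within $\rho/\sqrt n$ of one with respect to its law under $P$. Write $\theta(Q)$ for the PAPE of $Q$, computed at the threshold of $Q$.

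A sequence of possibly randomized intervals $C_n$, based on $(\mathbf X_i,T_i,Y_i)_{i\le n}$, is *locally valid* at $P$ if
$$
\liminf_{n\to\infty}\inf_{Q\in\mathcal N_n(\rho)}{\Pr}_Q\{\theta(Q)\in C_n\}\ge1-\alpha\qquad\text{for every }\rho>0.
$$
Its local asymptotic length is
$$
\mathcal L(C_n)=\sup_{\rho>0}\ \limsup_{n\to\infty}\ \sup_{Q\in\mathcal N_n(\rho)}\mathbb E_Q\min(\sqrt n\,|C_n|,\rho).
$$

**Theorem 4 (Efficiency Bound and Its Attainment)** *Under Assumptions 1–3, let $P$ be any nondegenerate population, and put*
$$
\mathcal V=\sup_{\lambda\in\Lambda}V_*(\lambda)=\sigma_{g_*}^2+v^2D^2\in(0,\infty].
$$

*(a) Every sequence of intervals that is locally valid at $P$ satisfies $\mathcal L(C_n)\ge2z\sqrt{\mathcal V}$.*

*(b) The adjusted reflected interval is locally valid at $P$ and satisfies $\mathcal L(\widehat C)=2z\sqrt{\mathcal V}$.*

Appendix A.4 contains the proof. The competitors in part (a) may be designed with knowledge of $P$, while part (b) concerns a single procedure. The lower bound also applies to expected length without truncation.

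When $A'(p)$ exists, $\mathcal V$ is the usual semiparametric variance bound. At a jump, it is the larger of the two one-sided bounds, so neither the bias nor the non-normality of $\hat\theta$ adds anything further. In general, a locally valid interval with finite $\mathcal L$ exists if and only if $\Lambda$ is bounded.

## 3 An Analytical Example

Let $p=1/2$, $n_1=n_0$, and $\mathbf X_i=U_i$. For $0<\epsilon\le1/2$ and an independent random sign $S_i$, put
$$
\tau(u)=\operatorname{sign}(\tfrac12-u)\,\mathbf 1\{|u-\tfrac12|\le\epsilon^2\},\qquad Y_i(t)=(t-\tfrac12)\tau(U_i)+\epsilon S_i .
$$
The outcomes lie in $[-1,1]$. We have $\kappa_1=-\kappa_0=2\epsilon^2$, $\beta=0$, $\sigma^2\le3\epsilon^2/2$, and $A(p+x)-A(p)=-|x|$ for small $x$. Equation (A7) in the appendix gives
$$
\sqrt n(\hat\theta-\theta)\ \rightsquigarrow\ \sigma Z_2-|Z_1|/2,
$$
where $Z_1$ and $Z_2$ are independent standard normal variables. Table 1 follows from this limit and Theorem 1.

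| Nominal 95% interval | Variance used, times $n$ | Coverage |
|---|---|---|
| Normal, with formula (2) | $\sigma^2+\epsilon^4$ | $0$ |
| Normal, with the average of the two one-sided slopes | $\sigma^2$ | $0$ |
| Normal, with the variance of the limit law | $\sigma^2+(1-2/\pi)/4$ | $2\Phi(z\sqrt{1-2/\pi})-1\approx0.76$ |
| Reflected | not applicable | at least $0.95$ |

Table 1: Limiting Coverage as $n\to\infty$ and then $\epsilon\to0$. The normal intervals are centered at $\hat\theta$.

The third row shows that correcting the variance formula would not restore coverage. In this population $g_*=0$ and $\Lambda=[-1,1]$, so the unadjusted reflected interval already has the optimal local length $2z\sqrt{\sigma^2+1/4}$.

## 4 Concluding Remarks

Inference for a budget-constrained ITR does not require the treatment effect to behave smoothly at the threshold. One interval is uniformly valid, reduces to the efficient Wald interval at smooth populations, and has locally minimax length at all other nondegenerate ones.

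Our results concern two-sided intervals for a given score and a given budget. The two tails can have unequal error probabilities, so an endpoint should not be read as a one-sided bound of level $1-\alpha/2$. We have not computed a numerical value for the constant in Theorem 2 or studied small samples by simulation. The comparison of two ITRs involves two estimated thresholds and is not covered by our planar argument.

## A Supplementary Appendix

We condition on the assignment vector throughout. The observations are then independent, and identically distributed within each arm. For every bounded function $k$, we have $n^{-1}\sum_i\mathbb E\{k(\mathbf X_i)\psi_i\}=\mathbb E\{k(\mathbf X_i)\tau_i\}$. We write $Z=(Z_1,Z_2)$ for a standard bivariate normal vector, and put $\xi_i=\psi_i-\beta$ and $e_i=(f_i-p)\xi_i$.

### A.1 Proof of Theorem 1

We begin with the geometric inequality. For a continuous function $M$ on $\mathbb R$ with $M(0)=0$, put $\gamma(x)=(x,M(x))$ and
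$$
d_M(w)=\min\{\|w+\varsigma\gamma(x)\|:\ \varsigma=\pm1,\ xw_1\le0\},\qquad w\in\mathbb R^2 .
$$

**Lemma 1 (Reflection Inequality)** *For every such $M$ and every $c>0$, we have $\Pr\{d_M(Z)\le c\}\ge2\Phi(c)-1$.*

**Proof** Let $\Gamma_+=\{\pm\gamma(x):x\ge0\}$ and $\Gamma_-=\{\pm\gamma(x):x\le0\}$, and let $\Gamma$ be either set. By continuity, $\Gamma$ contains a pair of antipodal points of every norm.

Consider the circle of radius $r$ about the origin. If $r\le c$, the whole circle is within distance $c$ of $\Gamma$. If $r>c$, choose $\pm y\in\Gamma$ with $\|y\|=\sqrt{r^2-c^2}$. By the law of cosines, a point of the circle is within distance $c$ of $y$ exactly when its angle with $y$ is at most $\arcsin(c/r)$. The arcs around $y$ and $-y$ are disjoint, so they have total angle $4\arcsin(c/r)$. The strip $\{|w_2|\le c\}$ cuts the same total angle from the circle. Integrating over $r$ gives
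$$
\Pr\{\operatorname{dist}(Z,\Gamma)\le c\}\ge\Pr(|Z_2|\le c).
$$

The event on the left is invariant under $Z\mapsto-Z$. Hence half of its probability lies in $\{Z_1>0\}$ and half in $\{Z_1<0\}$. Finally, $d_M$ is the distance to $\Gamma_-$ on the first half-plane and the distance to $\Gamma_+$ on the second. Adding the two halves proves the lemma. $\square$

Next, we express the interval in these coordinates. Define
$$
G_n(u)=\frac1n\sum_i\mathbf 1\{U_i\le u\},\qquad H_n(u)=\frac1n\sum_i(\mathbf 1\{U_i\le u\}-p)\psi_i,
$$
$$
W_1=\frac{G_n(p)-p}{h},\qquad W_2=\frac{\sqrt n}{\sigma}\{H_n(p)-\theta-\beta hW_1\}=\frac1{\sigma\sqrt n}\sum_i(e_i-\mathbb Ee_i).
$$
By the definitions of $\beta$ and $\sigma$, the vector $W=(W_1,W_2)$ has mean zero and identity covariance.

For $p+xh\in[0,1]$, let
$$
M(x)=\frac{\sqrt n}\sigma\{A(p+xh)-A(p)-\beta hx\},
$$
and extend $M$ continuously by constants. The empirical version of $\gamma(x)$ is $\hat\gamma(x)=(\hat x,\hat y)$, where
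$$
\hat x=\frac{G_n(p+xh)-G_n(p)}h,\qquad \hat y=\frac{\sqrt n}\sigma\{H_n(p+xh)-H_n(p)-\beta h\hat x\}.
$$
The error $\Delta(x)=\hat\gamma(x)-\gamma(x)$ has mean zero. Since $p+(W_1+\hat x)h=G_n(p+xh)$ and $\widehat H(G_n(u))=H_n(u)$, we have the exact identity
$$
\widehat K(W_1+\hat x)=\theta+\frac\sigma{\sqrt n}(W_2+\hat y)-(\hat\beta-\beta)h(W_1+\hat x). \tag{A1}
$$
Put $\eta=|\hat\sigma/\sigma-1|+v|\hat\beta-\beta|/\sigma$.

**Lemma 2 (Bounds on the Endpoints)** *Suppose that $p+xh\in[0,1]$, $xW_1\le0$, and $\varsigma=\pm1$. If $w=W+\varsigma\hat\gamma(x)$ satisfies $|w_1|\le z$, then*
$$
\frac{\sqrt n}\sigma(\hat\theta_+-\theta)\ge w_2+\sqrt{z^2-w_1^2}-\eta z,\qquad
\frac{\sqrt n}\sigma(\hat\theta_--\theta)\le w_2-\sqrt{z^2-w_1^2}+\eta z .
$$
*In particular, $\theta\in\widehat C$ if $\|w\|\le z-\eta z$.*

**Proof** Take $(a,b)=(W_1+\hat x,0)$ if $\varsigma=1$, and $(a,b)=(W_1,-\hat x)$ if $\varsigma=-1$. Because $\hat x$ is zero or has the sign of $x$, both choices satisfy $ab\ge0$ and $a+b=w_1$. Equation (A1), applied at $x$ and at $0$, gives in both cases
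$$
2\widehat K(a)-\widehat K(a-b)=\theta+\sigma w_2/\sqrt n-(\hat\beta-\beta)hw_1 .
$$
The two bounds now follow from equation (3). The last claim holds because $w_1^2+(|w_2|+\eta z)^2\le(\|w\|+\eta z)^2$. $\square$

**Lemma 3 (Stochastic Approximation)** *Under the conditions of Theorem 1, (i) $W\rightsquigarrow Z$, (ii) $\sup_{|x|\le R}\|\Delta(x)\|=o_P(1)$ for every $R$, and (iii) $\eta=o_P(1)$.*

**Proof** Rescale the outcomes so that $\sigma=1$. Condition (4) implies $\beta^2=O(n^{2/5})$. It also implies that, uniformly over $i$ and over events $E$,
$$
\mathbb E\{(\psi_i^2+\beta^2)\mathbf 1_E\}\le Cn^{2/5}\Pr(E)+o(1). \tag{A2}
$$

(i) The variances of the $e_i$ are at most $1/\pi_{\min}$. For fixed $\varepsilon>0$, the event $E_i=\{|e_i-\mathbb Ee_i|>\varepsilon\sqrt n\}$ therefore has probability $O(1/n)$. By (A2), $\mathbb E\{(e_i-\mathbb Ee_i)^2\mathbf 1_{E_i}\}\to0$ uniformly in $i$. This is Lindeberg's condition for $W_2$. The summands of $W_1$ are $O(n^{-1/2})$, so the multivariate central limit theorem applies.

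(ii) For $x\ge0$, $\Delta_2(x)$ is the centered version of $n^{-1/2}\sum_i\xi_i\mathbf 1\{p<U_i\le p+xh\}$. Symmetrize with independent random signs. Given the data, the symmetrized process runs through the partial sums of independent centered variables. Doob's inequality and (A2) give
$$
\mathbb E\sup_{0\le x\le R}\Delta_2(x)^2\le16\max_i\mathbb E(\xi_i^2\mathbf 1\{|U_i-p|\le Rh\})=O(n^{-1/10})+o(1).
$$
The same argument applies to $x\le0$, and to $\Delta_1$ with $1/v$ in place of $\xi_i$.

(iii) Let $U_*$ be the $\lfloor np\rfloor$th smallest $U_i$. Then $U_*-p=O_P(h)$, and $\hat f_i\ne f_i$ implies $|U_i-p|\le|U_*-p|$. By (A2) and Markov's inequality,
$$
\Xi^2:=\frac1n\sum_i\mathbf 1\{\hat f_i\ne f_i\}(\psi_i^2+\beta^2)=o_P(1).
$$
Replacing $\hat f_i$ by $f_i$ changes $\hat\beta$ by at most $\Xi/v^2$. The resulting statistic has mean $\beta$ and variance $O(n^{-3/5})$. Hence $\hat\beta-\beta=o_P(1)$.

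The quantity $\sqrt n\hat\sigma$ is the norm of an orthogonal projection of $(\hat e_i)$. Replacing $\hat e_i$ by $e_i$ thus changes $\hat\sigma$ by at most $|\hat\beta-\beta|+\sqrt2\,\Xi$. After this replacement, $\hat\sigma^2$ equals $n^{-1}\sum_i(e_i-\mathbb Ee_i)^2+O_P(1/n)$, and this average has mean one. Its part on the events $E_i$ has vanishing mean, and its remaining part has variance at most $\varepsilon^2$. Since $\varepsilon$ is arbitrary, $\hat\sigma\to1$ in probability. $\square$

We can now prove the theorem. Fix $\varepsilon\in(0,z/3)$ and define
$$
\chi_n(w)=\min\big\{1,\ |w_1|/\varepsilon,\ (z-2\varepsilon-d_M(w))_+/\varepsilon\big\}.
$$
The function $d_M$ is $1$-Lipschitz on each of the half-planes $w_1>0$ and $w_1<0$, and $0\le\chi_n(w)\le|w_1|/\varepsilon$. Hence $\chi_n$ is $(1/\varepsilon)$-Lipschitz on $\mathbb R^2$, whatever $M$ may be. Weak convergence is uniform over functions with a common bound and a common Lipschitz constant (Dudley, 2002, Theorem 11.3.3). Lemmas 1 and 3 therefore give
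$$
\Pr\{d_M(W)\le z-2\varepsilon\}\ge\mathbb E\chi_n(Z)-o(1)\ge2\Phi(z-3\varepsilon)-1-\Pr(|Z_1|<\varepsilon)-o(1).
$$

Suppose that $d_M(W)\le z-2\varepsilon$ and $|W_1|\le R$. The minimizing pair $(\varsigma,x)$ then has $|x|\le R+z$. By Lemma 3, outside an event of vanishing probability, $\|\Delta(x)\|\le\varepsilon$ and $\eta z\le\varepsilon$. In that case $\|W+\varsigma\hat\gamma(x)\|\le z-\eta z$, and Lemma 2 gives $\theta\in\widehat C$. Letting $R\to\infty$ and $\varepsilon\to0$ completes the proof. $\square$

### A.2 Proof of Theorem 2

In this proof, constants depend only on $(p,\alpha,\pi_{\min},\omega_0)$. By enlarging $C$, we may assume that $n$ is large. We use the Berry–Esseen theorem in the following form (Chen, Goldstein and Shao, 2011, Chapter 3). For a sum of independent centered variables with total variance one, both the Kolmogorov distance and the Wasserstein distance to the normal law are at most an absolute constant times the sum of the third absolute moments.

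Write $\mathbf f=(f_1,\dots,f_n)$. The $\xi_i$ are bounded, and
$$
\sigma^2\ge\frac1n\sum_i\mathbb E\,\mathbb V(e_i\mid f_i)\ge\min(p,1-p)^2\omega_0 .
$$
Consequently, $\sigma$ and $c_2:=\{\mathbb E\,\mathbb V(W_2\mid\mathbf f)\}^{1/2}$ are bounded away from zero, and $M$ is $L$-Lipschitz for a constant $L$.

*Step 1: Reduction to one tail.* For $w\ge0$, let $M_w$ be the odd function that agrees with $M$ on $(-\infty,0]$. For $w<0$, let it be the odd function that agrees with $M$ on $[0,\infty)$. Define
$$
r_+(w)=\max_{|y|\le z}\big\{M_w(y-w)+\sqrt{z^2-y^2}\big\},\qquad r_-(w)=\min_{|y|\le z}\big\{M_w(y-w)-\sqrt{z^2-y^2}\big\}.
$$
Both functions are $L$-Lipschitz on $(-\infty,0)$ and on $[0,\infty)$. If $Z_1\ne0$ and $d_M(Z)\le z$, then $Z_2+r_-(Z_1)\le0\le Z_2+r_+(Z_1)$. Since $r_-\le r_+$, Lemma 1 gives
$$
\Pr\{Z_2+r_+(Z_1)<0\}+\Pr\{Z_2+r_-(Z_1)>0\}\le\alpha .
$$
It thus suffices to prove
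$$
\Pr(\hat\theta_+<\theta)\le\Pr\{Z_2+r_+(Z_1)<0\}+C\log n/\sqrt n. \tag{A3}
$$
The corresponding bound for the other tail follows by changing the sign of the outcomes.

*Step 2: A linear lower bound for the endpoint.* Put
$$
N_t=\frac1{v\sqrt{n_t}}\sum_{i:T_i=t}(f_i-p),\qquad N=|N_0|+|N_1|,\qquad q=\frac{1+N}{\sqrt n}.
$$
Then $W_1=\sum_t\sqrt{n_t/n}\,N_t$ and $\mathbb Eq\le3/\sqrt n$. By Hoeffding's inequality, the event $\mathcal E=\{N\le\log n\}$ has probability at least $1-C/n$. We work on $\mathcal E$.

Let $y$ attain the maximum in $r_+(W_1)$. We have $|y|\le zL/\sqrt{1+L^2}$, because beyond this point $\sqrt{z^2-y^2}$ is steeper than $L$. Write $y-W_1=\varsigma x$, choosing $x\le0$ if $W_1\ge0$ and $x\ge0$ otherwise. Then $M_{W_1}(y-W_1)=\varsigma M(x)$ and $|x|\le z+N$. The quantities $y$, $\varsigma$, and $x$ depend only on $\mathbf f$.

Since $|y|$ is bounded away from $z$, Lemma 2 and Taylor's theorem show that, whenever $|\Delta_1(x)|$ is below a small constant,
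$$
\frac{\sqrt n}\sigma(\hat\theta_+-\theta)\ge r_+(W_1)+S-C\Delta_1(x)^2-\eta z, \tag{A4}
$$
where
$$
S=W_2+\varsigma\Big\{\Delta_2(x)-\frac y{\sqrt{z^2-y^2}}\Delta_1(x)\Big\}.
$$

*Step 3: The remainders.* Given $\mathbf f$, the units are independent. Let $I_i$ indicate that $U_i$ lies between $p$ and $p+xh$, so that $\Pr(I_i=1\mid\mathbf f)\le Cq$. Each coordinate of $\Delta(x)$ has the form $n^{-1/2}\sum_i(k_iI_i-\mathbb Ek_iI_i)$, where $k_i$ is bounded and the expectation is taken with $x$ held fixed.

As $f_i$ is binary, $\mathbb E(k_iI_i\mid\mathbf f)-\mathbb Ek_iI_i$ equals $f_i-p$ times a coefficient. This coefficient is common to all units in an arm and is at most $Cq$ in absolute value. Hence, for $j=1,2$,
$$
|\mathbb E(\Delta_j(x)\mid\mathbf f)|\le CqN,\qquad \mathbb V(\Delta_j(x)\mid\mathbf f)\le Cq,\qquad |\operatorname{Cov}(W_2,\Delta_j(x)\mid\mathbf f)|\le Cq. \tag{A5}
$$
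The covariance bound holds term by term because $e_i$ is bounded.

By Bernstein's inequality, with conditional probability at least $1-2/n$,
$$
|\Delta_1(x)|\le C\big(qN+\sqrt{q\log n}+\log n/\sqrt n\big).
$$
On $\mathcal E$, this gives $\Delta_1(x)^2\le Cq\log n$, which tends to zero uniformly.

The statistics $\hat\beta$ and $\hat\sigma^2$ are polynomials, with bounded coefficients, in a fixed number of within-arm averages of bounded functions of $(\hat f_i,\psi_i)$. The vectors $(\hat f_i)$ and $(f_i)$ differ in $|\sum_if_i-\lfloor np\rfloor|$ coordinates. Apply Hoeffding's inequality to $\sum_if_i$ and to the averages formed with $f_i$. This gives $\eta\le C\sqrt{\log n/n}$ with probability at least $1-C/n$. Equation (A4) now yields
$$
\Pr(\hat\theta_+<\theta)\le\Pr\{\mathcal E,\ S+r_+(W_1)<Cq\log n\}+C/n. \tag{A6}
$$

*Step 4: Normal approximation.* There are nonrandom $c_0,c_1$ with $\mathbb E(W_2\mid\mathbf f)=c_0N_0+c_1N_1$, and the law of total variance gives $c_0^2+c_1^2+c_2^2=1$. Moreover, $\mathbb V(W_2\mid\mathbf f)=c_2^2+O(q)$, because $\mathbb V(e_i\mid f_i)$ is affine in $f_i$. By (A5), on $\mathcal E$,
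$$
\mathbb E(S\mid\mathbf f)=c_0N_0+c_1N_1+O(q\log n),\qquad\mathbb V(S\mid\mathbf f)=c_2^2+O(q).
$$
Given $\mathbf f$, $S$ is a sum of independent terms of size $O(n^{-1/2})$. The conditional Berry–Esseen bound shows that the right side of (A6) is at most
$$
\mathbb E\,\Phi\Big(-\frac{r_+(W_1)+c_0N_0+c_1N_1}{c_2}\Big)+\frac{C\log n}{\sqrt n}.
$$

As a function of either $N_0$ or $N_1$, the integrand is a $C$-Lipschitz function plus one step of height at most one. We may therefore replace the independent variables $N_0$ and $N_1$, one at a time, by standard normal variables. The total cost is $C/\sqrt n$, by the Wasserstein bound for the Lipschitz part and the Kolmogorov bound for the step.

After this replacement, let $Z'$ be a further independent standard normal variable. The vector $(W_1,\,c_0N_0+c_1N_1+c_2Z')$ is centered Gaussian with the same covariance as $W$, which is the identity. The expectation thus becomes $\Pr\{Z_2+r_+(Z_1)<0\}$. This proves (A3). $\square$

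### A.3 Proof of Theorem 3

Define $B_\delta(x)=\{A(p+\delta x)-A(p)\}/\delta-\beta x$, so that $M=vB_h/\sigma$.

**Lemma 4 (Asymptotic Lipschitz Property)** *If $D<\infty$, then for every $R$,*
$$
\sup_{|x|,|y|\le R}\{|B_\delta(y)-B_\delta(x)|-D|y-x|\}\longrightarrow0\qquad\text{as }\delta\downarrow0.
$$

**Proof** Fix $\varepsilon>0$. Uniformly over $x,y\in[-R,R+2\varepsilon]$ with $|y-x|\ge\varepsilon$, we have $|B_\delta(y)-B_\delta(x)|\le(D+o(1))|y-x|$. Otherwise, a sequence of chords satisfying (5) would give a point of $\Lambda$ farther than $D$ from $\beta$. If $|y-x|<\varepsilon$, compare both points with $x+2\varepsilon$ to obtain the bound $5(D+o(1))\varepsilon$. Now let $\varepsilon\to0$. $\square$

The squared adjusted outcomes are uniformly integrable, and $\sigma^2\to\sigma_g^2\ge\min(p,1-p)^2\omega>0$. Thus Lemma 3 applies.

Suppose that $|W_1|\le R$ and that $\|\Delta(x)\|\le1$ for $|x|\le R+z+2$. As $x$ runs over this range, the step function $W_1+\hat x$ visits every knot of $\widehat K$ in $[-z-1,z+1]$. At such a knot $a$, we have $x=a-W_1-\Delta_1(x)$. Since $R$ is arbitrary, equation (A1) and Lemmas 3 and 4 give
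$$
\sqrt n\{\widehat K(a)-\theta\}=\sigma W_2+vB_h(a-W_1)+o_P(1) \tag{A7}
$$
uniformly over these knots. The spacing of the knots tends to zero and $\widehat K$ is linear between them. By Lemma 4, (A7) therefore holds uniformly over $|a|\le z$. For the same reason, $\hat\theta=\widehat K(0)+o_P(n^{-1/2})$.

If $ab\ge0$, then $|a|+|b|=|a+b|$. Uniformly over the index set in (3), Lemma 4 and (A7) give
$$
\begin{aligned}
\sqrt n\,|2\widehat K(a)-\widehat K(a-b)-\widehat K(0)|&\le\sqrt n\,|\widehat K(a)-\widehat K(0)|+\sqrt n\,|\widehat K(a)-\widehat K(a-b)|\\
&\le vD|a+b|+o_P(1).
\end{aligned}
$$
The length bound follows because $vD|y|+\sigma_g\sqrt{z^2-y^2}$ has maximum $z\sqrt{\sigma_g^2+v^2D^2}$ over $|y|\le z$.

If $\lambda=A'(p)$ exists, then $B_h(x)\to(\lambda-\beta)x$ uniformly on compact sets. By (A7),
$$
\sqrt n\{2\widehat K(a)-\widehat K(a-b)-\hat\theta\}=v(\lambda-\beta)(a+b)+o_P(1)
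$$
uniformly, which gives the stated endpoints. Also, $\sqrt n(\hat\theta-\theta)\rightsquigarrow\sigma_gZ_2-v(\lambda-\beta)Z_1$, so the coverage tends to $1-\alpha$. $\square$

### A.4 Proof of Theorem 4

#### A.4.1 The Lower Bound

The law of the data and the PAPE depend only on the two laws of $(\mathbf X_i,Y_i(t))$. We may therefore assume that the potential outcomes are independent given the covariates under $P$. We drop the index $i$ where possible.

*Step 1: Perturbations.* Consider functions $\zeta=a(\mathbf X)+b_0(\mathbf X,Y(0))+b_1(\mathbf X,Y(1))$ with bounded components satisfying $\mathbb Ea=0$ and $\mathbb E(b_t\mid\mathbf X)=0$. Put
$$
I(\zeta)=\mathbb Ea^2+\pi_0\mathbb Eb_0^2+\pi_1\mathbb Eb_1^2 .
$$
Let $Q_\zeta$ have density $1+\zeta/\sqrt n$ with respect to $P$. The corresponding density of $(\mathbf X,Y(t))$ is $1+(a+b_t)/\sqrt n$, so $Q_\zeta\in\mathcal N_n(\rho)$ for large $\rho$ and $n$.

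We continue to write $U$ for the percentile under $P$. The ITR for $Q_\zeta$ treats $\{U\le u_\zeta\}$, where
$$
u_\zeta+n^{-1/2}\,\mathbb E(\zeta\mathbf 1\{U\le u_\zeta\})=p. \tag{A8}
$$
Hence $\sqrt n(u_\zeta-p)=-\mathbb E(\zeta f)+O(n^{-1/2})$. Since $\theta(Q_\zeta)=\mathbb E\{(1+\zeta/\sqrt n)(\mathbf 1\{U\le u_\zeta\}-p)\tau_i\}$ and $\tau_i$ is integrable,
$$
\sqrt n\{\theta(Q_\zeta)-\theta\}=\sqrt n\{A(u_\zeta)-A(p)\}+\mathbb E\{\zeta(f-p)\tau_i\}+o(1). \tag{A9}
$$
This holds uniformly over $\zeta$ with a common bound. If $D<\infty$, Lemma 4 turns it into
$$
\sqrt n\{\theta(Q_\zeta)-\theta\}=B_{1/\sqrt n}(-\mathbb E\zeta f)+\mathbb E\{\zeta(f-p)(\tau_i-\beta)\}+o(1). \tag{A10}
$$

For the remaining steps, fix $\lambda\in\Lambda$ with chords $(u_j,u_j')$ as in (5), and put $\delta_j=u_j'-u_j$. We move the threshold using $\zeta^y=-y(f-p)/v^2$, which satisfies $-\mathbb E(\zeta^yf)=y$.

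*Step 2: The case $D=\infty$.* Take $n=\lfloor\varepsilon^2/\delta_j^2\rfloor$. By (A8), the perturbation $\zeta^y$ has threshold $u$ when
$$
y=\sqrt n(u-p)\,v^2/\,\mathbb E\{(f-p)\mathbf 1\{U\le u\}\}.
$$
Let $y_j$ and $y_j'$ correspond to $u_j$ and $u_j'$. These sequences are bounded, and $y_j'-y_j\to\varepsilon$. By (A9), $\sqrt n$ times the difference of the two PAPEs tends to $\varepsilon(\lambda-\beta)$, which may be infinite.

For large $j$, the density ratio of the two populations is within $2\varepsilon/(v^2\sqrt n)$ of one. The chi-square divergence between the two laws of the data is thus at most $\exp(4\varepsilon^2/v^4)-1$. Choose $\varepsilon>0$, depending only on $\alpha$ and $p$, so that their total variation distance is at most $1/2-\alpha$.

Under the first population, a locally valid interval then covers both PAPEs with probability at least $1/2-\alpha-o(1)$. Hence $\mathcal L(C_n)\ge(1/2-\alpha)\varepsilon|\lambda-\beta|$. Taking the supremum over $\lambda$ gives $\mathcal L(C_n)=\infty$.

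*Step 3: A nearly linear submodel when $D<\infty$.* We take a tangent to a rescaled limit of $A$, a device familiar from the theory of tangent measures (Preiss, 1987). By Lemma 4 and a diagonal argument, there is a subsequence along which $(u_j-p)/\delta_j\to x_0$ and $B_{\delta_j}$ converges uniformly on compact sets to a Lipschitz function $B$. Then
$$
\int_{x_0}^{x_0+1}B'(x)\,dx=B(x_0+1)-B(x_0)=\lambda-\beta .
$$
So $B$ has a point of differentiability $x_1$ with $|B'(x_1)|\ge|\lambda-\beta|$. Put $\lambda'=\beta+B'(x_1)$, which satisfies $V_*(\lambda')\ge V_*(\lambda)$.

Choose a perturbation $\zeta_1$ with $I(\zeta_1)=1$ and
$$
\dot\theta:=\mathbb E\{\zeta_1(f-p)(\tau_i-\lambda')\}>0 .
$$
The number $\dot\theta$ can be made arbitrarily close to $\sqrt{V_*(\lambda')}$. To see this, let $a$ be the centered version of $(f-p)(\tau(\mathbf X)-\lambda')$, and let $b_t=(2t-1)(f-p)(Y(t)-\mu_t(\mathbf X))/\pi_t$. By (6), this choice makes both $I$ and $\dot\theta$ equal to $V_*(\lambda')$. It remains to truncate, recenter, and normalize these functions.

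Fix $R>0$ and $\varepsilon>0$. For a large constant $L$, take $n=\lfloor L^2/\delta_j^2\rfloor$, and let $Q_r$ be the population with perturbation $\zeta^{Lx_1}+r\zeta_1$. Along this sequence, $B_{1/\sqrt n}(x)\to LB(x/L)$ uniformly on compact sets. Differentiability at $x_1$ gives
$$
LB\big(x_1-r\,\mathbb E(\zeta_1f)/L\big)-LB(x_1)\longrightarrow-rB'(x_1)\,\mathbb E(\zeta_1f)\qquad\text{as }L\to\infty,
$$
uniformly over $|r|\le R$. By (A10), we can therefore fix $L$ and a constant $c$ such that, for all large $j$,
$$
\sup_{|r|\le R}\big|\sqrt n\{\theta(Q_r)-\theta\}-c-r\dot\theta\big|\le\varepsilon. \tag{A11}
$$
All these populations belong to $\mathcal N_n(\rho)$ for a fixed $\rho$.

*Step 4: Length in the submodel.* We adapt the classical Bayes argument for a normal mean. The likelihood ratio of the data under $Q_r$ to that under $Q_0$ is $\prod_i(1+r\ell_i/\sqrt n)$. Under $Q_0$, the $\ell_i$ are independent, bounded, and centered, and their average variance tends to $I(\zeta_1)=1$. Hence $S_n=n^{-1/2}\sum_i\ell_i$ is asymptotically standard normal. The likelihood ratio is bounded in $L^2$ and equals $\phi(r-S_n)/\phi(S_n)+o_P(1)$.

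Let $\nu_n$ be the measure with density $\mathbf 1\{|S_n|\le R\}/\phi(S_n)$ with respect to the law of the data under $Q_0$. We use three facts.

- Under $\nu_n$, the distribution of $S_n$ converges weakly to Lebesgue measure on $[-R,R]$.
- For each $r$, the law under $Q_r$ restricted to $\{|S_n|\le R\}$ differs from $\phi(r-S_n)\nu_n$ by $o(1)$ in total variation. These errors are bounded, so their integral over $|r|\le R$ is also $o(1)$.
- We have $\int_{|y|\le R}\int_{|r|>R}\phi(r-y)\,dr\,dy\le2\int_0^\infty\Phi(-y)\,dy<1$.

Together they show that $\int_{-R}^R{\Pr}_{Q_r}(|S_n|>R)\,dr\le1+o(1)$.

Let $J=\{r\in[-R,R]:\theta(Q_r)\in C_n\}$, with Lebesgue measure $|J|$. Put $\bar m=2z+\alpha/\phi(z)$ and $m=\min(|J|,\bar m)$. For every $y$,
$$
\int_J\phi(r-y)\,dr\le1-\alpha+\phi(z)(m-2z).
$$
If $m=\bar m$, the right side equals one. Otherwise, the inequality follows from $\int\{\phi(r-y)-\phi(z)\}_+\,dr=1-\alpha-2z\phi(z)$.

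Integrating the coverage requirement over $|r|\le R$ now gives
$$
\begin{aligned}
2R(1-\alpha)&\le1+\int\!\!\int_J\phi(r-S_n)\,dr\,d\nu_n+o(1)\\
&\le1+2R\{1-\alpha-2z\phi(z)\}+\phi(z)\int m\,d\nu_n+o(1).
\end{aligned}
$$
On the other hand, inserting $1=\int_{\mathbb R}\phi(r-S_n)\,dr$ and splitting this integral at $|r|=R$ gives
$$
\int m\,d\nu_n\le\int_{-R}^R\mathbb E_{Q_r}m\,dr+\bar m+o(1).
$$
Combining the last two displays,
$$
\sup_{|r|\le R}\mathbb E_{Q_r}m\ge2z-\frac{\bar m+1/\phi(z)}{2R}-o(1).
$$

By (A11), $\dot\theta|J|\le\sqrt n|C_n|+2\varepsilon$. For $\rho\ge\dot\theta\bar m$, it follows that $\dot\theta m\le\min(\sqrt n|C_n|,\rho)+2\varepsilon$. Therefore
$$
\mathcal L(C_n)\ge\dot\theta\Big\{2z-\frac{\bar m+1/\phi(z)}{2R}\Big\}-2\varepsilon .
$$
Let $R\to\infty$, $\varepsilon\to0$, and $\dot\theta\to\sqrt{V_*(\lambda')}$. This gives $\mathcal L(C_n)\ge2z\sqrt{V_*(\lambda)}$. Taking the supremum over $\lambda\in\Lambda$ proves part (a).

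#### A.4.2 Attainment

Condition on the units that were set aside. The remaining units satisfy Assumptions 1–3, with a slightly smaller $\pi_{\min}$, and their number is $n(1-o(1))$.

For local validity, it suffices to verify condition (4) for every sequence $Q_n\in\mathcal N_n(\rho)$ and every nonrandom adjustment with $|g_n|\le\log n$. An expected conditional variance is a minimum of mean squared errors. The density bound therefore gives
$$
\sigma^2\ge\min(p,1-p)^2\sum_t\mathbb E_{Q_n}\mathbb V_{Q_n}(Y(t)\mid\mathbf X)\ge\min(p,1-p)^2(1-\rho/\sqrt n)\,\omega .
$$
For large $n$, an adjusted outcome can exceed the cutoff in (4) only if $|Y(t)|\ge\log n$. In that case, its square is at most $4Y(t)^2$. The expectation in (4) is thus at most $8\,\mathbb E_P[Y(t)^2\mathbf 1\{|Y(t)|\ge\log n\}]$, which tends to zero. Theorem 1 gives local validity.

If $D=\infty$, the value of $\mathcal L(\widehat C)$ follows from part (a). Suppose that $D<\infty$. Under $P$, $\hat g\to g_*$ in $L^2(P)$ in probability. Every subsequence thus has a further subsequence along which this convergence is almost sure. Applying Theorem 3 conditionally shows that, for every $\varepsilon>0$,
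$$
{\Pr}_P\big(\sqrt n\,|\widehat C|>2z\sqrt{\mathcal V}+\varepsilon\big)\to0 .
$$

For $Q\in\mathcal N_n(\rho)$, the likelihood ratio of the data has second moment at most $(1+\rho^2/n)^n\le e^{\rho^2}$ under $P$. By the Cauchy–Schwarz inequality, the probability of the same event tends to zero uniformly over $\mathcal N_n(\rho)$. Hence $\mathcal L(\widehat C)\le2z\sqrt{\mathcal V}$, and part (a) gives equality. $\square$
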